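\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}[1]{\mathsf{E}\big[#1\big]}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{A Short Proof of the Stability Condition for Remote State Estimation over Semi-Markov Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Quevedo, Vucetic and Li characterized when the remote estimation of several linear systems over shared semi-Markov fading channels can be stabilized by scheduling. They assume stable steady-state local Kalman filters, a finite irreducible aperiodic channel state process, and knowledge of the current channel state. We give a short proof of their necessary and sufficient condition in this setting. It uses one generating function, which counts the slots of a time window in which the best frequency would deliver a packet. Its value at zero gives necessity, and its value near zero gives sufficiency. The proof covers the boundary case and both the pathwise and the expected average cost. It needs neither estimation cycles nor aperiodicity.
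\end{abstract}

\begin{IEEEkeywords}
Remote estimation, Kalman filtering, sensor scheduling, age of information, Markov processes.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{ireless} monitoring of industrial plants often involves more sensors than frequency channels. A sensor may then go unheard for a long time, either because it is not scheduled or because its packets are lost. If its plant is unstable, the remote estimation error grows throughout this period. Before optimizing a schedule, a designer must therefore know whether any schedule keeps the average error finite.

Sufficient conditions were given in~\cite{wu} for packet drop channels and in~\cite{leong} for Markov fading channels. Exact conditions for Markov channels followed in~\cite{single} for one sensor and in~\cite{multi} for several sensors with delayed channel information. Liu, Quevedo, Vucetic and Li~\cite[Theorem~1]{source} then treated multi-level semi-Markov channels with a known current state. They showed that stabilization is possible exactly when $\rho_{\max}^2\lambda<1$, where $\rho_{\max}$ is the largest spectral radius of the plants and $\lambda$ is a spectral radius determined by the channel. A related condition for two-state channels with random data arrivals appears in~\cite{zhang}.

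The proof in~\cite{source}, the only one of which we are aware, passes to a virtual single-sensor problem and identifies its optimal policy. It then cuts time into estimation cycles and studies the Markov chain of channel states preceding the cycles. For the cost per cycle, both directions refer to the analysis in~\cite{multi}. That analysis in turn uses cost bounds derived in~\cite{single} from element-wise estimates of matrix powers.

In this note, we prove the same theorem using windows of fixed length in place of random cycles. The idea of counting deliveries in a window is due to Srivastava, Sinha and Jagannathan~\cite[Propositions~2 and~3]{age}, who bounded the tail of the age of information under independent erasures. They observed that $k$ erasures in a row force a large age, and that under oldest-first scheduling at most $N-1$ of $N$ users are served while one user waits. Their binomial estimate needs independence. We replace it by a tilted transition matrix, a standard device in large deviations~\cite[Sec.~3.1]{dz} that also appears in control over Markov channels~\cite{minero}. The contributions are as follows.

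$\bullet$ We obtain both directions of the theorem from one formula, by comparing the ages with a count that does not depend on the policy. No optimal policy or embedded Markov chain has to be analyzed.

$\bullet$ We bound the increments of the estimation cost, rather than the cost itself. This takes a single eigenvector, and it handles the boundary $\rho_{\max}^2\lambda=1$, including $\rho_{\max}=\lambda=1$, without a separate case.

$\bullet$ The proof is self-contained, apart from the ergodic theorem and textbook properties of the spectral radius.

\section{System Model}\label{sec:sys}
We recall the model of~\cite{source}. A gateway forwards the data of $N$ sensors to a remote estimator over $M<N$ frequencies. Sensor $n$ observes the process
\begin{align*}
\mathbf{x}_n(t+1)&=\mathbf{A}_n\mathbf{x}_n(t)+\mathbf{w}_n(t),\\
\mathbf{y}_n(t)&=\mathbf{C}_n\mathbf{x}_n(t)+\mathbf{z}_n(t),
\end{align*}
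where the noises are i.i.d.\ zero-mean Gaussian with covariances $\mathbf{W}_n$ and $\mathbf{Z}_n$. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the maximum absolute row sum, and $\ind{\cdot}$ for an indicator.

\subsection{Local Estimation}
Let $\theta_n(\mathbf{X})\triangleq\mathbf{A}_n\mathbf{X}\mathbf{A}_n^\top+\mathbf{W}_n$. Each sensor runs a Kalman filter in steady state. Its innovation covariance, gain and error covariance satisfy
\begin{equation}\label{eq:kf}
\begin{aligned}
\mathbf{S}_n&=\mathbf{C}_n\theta_n(\bar{\mathbf{P}}_n)\mathbf{C}_n^\top+\mathbf{Z}_n\succ\mathbf{0},\\
\mathbf{K}_n&=\theta_n(\bar{\mathbf{P}}_n)\mathbf{C}_n^\top\mathbf{S}_n^{-1},\\
\bar{\mathbf{P}}_n&=(\mathbf{I}-\mathbf{K}_n\mathbf{C}_n)\theta_n(\bar{\mathbf{P}}_n).
\end{aligned}
\end{equation}
As in~\cite{source}, the local filters are assumed stable. We allow either of the usual forms of this hypothesis:
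\begin{itemize}
\item[(a)] $\rho\big((\mathbf{I}-\mathbf{K}_n\mathbf{C}_n)\mathbf{A}_n\big)<1$; or
\item[(b)] $(\mathbf{A}_n,\mathbf{C}_n)$ is observable and $(\mathbf{A}_n,\mathbf{W}_n^{1/2})$ is controllable.
\end{itemize}
Form (b) is \cite[Assumption~1]{single}, on which the cost bounds of~\cite{source} rest. Some such hypothesis is needed, since $\mathbf{W}_n=\bar{\mathbf{P}}_n=\mathbf{0}$ gives zero error without any communication.

\subsection{Semi-Markov Fading Channel}
The qualities of the $M$ frequencies form a finite semi-Markov chain with bounded holding periods, unaffected by the transmissions. The \emph{channel state} consists of the current quality vector and the time for which it has been held. This pair determines the law of the future, so its index $s(t)\in\{1,\dots,\tilde M\}$ is a Markov chain. As in~\cite{source}, its transition matrix $\tilde{\mathbf{M}}$ is assumed irreducible. We use no other property of this chain.

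In state $i$, a packet sent on frequency $m$ is dropped with probability $d_{i,m}\in[0,1]$. Given the channel path, the outcomes on the frequencies are independent from slot to slot. Their joint law within a slot depends on the current state and is otherwise arbitrary.

\begin{assumption}[Current Channel State Available]\label{ass:csi}
The gateway observes $s(t)$ before it schedules slot $t$.
\end{assumption}

\subsection{Remote Estimation}
The age of information (AoI) of sensor $n$ starts from a fixed value $\phi_n(0)\in\{1,2,\dots\}$ and evolves as
\[
\phi_n(t+1)=\begin{cases}
1&\text{if its packet is delivered in slot $t$,}\\
\phi_n(t)+1&\text{otherwise.}
\end{cases}
\]
The remote estimator propagates the last local estimate that it received. Its mean-square error for process $n$ is $c_n(\phi_n(t))$, where $c_n(k)\triangleq\Tr\theta_n^k(\bar{\mathbf{P}}_n)$ and $\theta_n^k$ is the $k$-fold iterate, $k\ge0$.

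\begin{definition}[Average Mean-Square Stability]\label{def:stab}
A policy stabilizes the remote estimator if, almost surely (a.s.),
\[
J\triangleq\sum_{n=1}^N\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tc_n(\phi_n(t))<\infty.
\]
\end{definition}

This is the cost written in~\cite{source}. The works~\cite{single,multi} use $\E{c_n(\phi_n(t))}$ in place of $c_n(\phi_n(t))$. We denote that version by $\bar J$ and treat both.

With the increments $q_n(k)\triangleq c_n(k+1)-c_n(k)$, we have
\begin{equation}\label{eq:layer}
c_n(\phi)=c_n(0)+\sum_{k\ge0}q_n(k)\,\ind{\phi>k}.
\end{equation}

\begin{lemma}\label{lem:q}
For each $n$ there is a constant $\kappa$ such that $0\le q_n(k)\le\kappa\|\mathbf{A}_n^k\|_2^2$ for all $k\ge0$. If $\rho(\mathbf{A}_n)\ge1$, there is also $\eta>0$ such that $q_n(k)\ge\eta\,\rho(\mathbf{A}_n)^{2k}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Omit the index $n$. By~\eqref{eq:kf},
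\[
\mathbf{Q}\triangleq\theta(\bar{\mathbf{P}})-\bar{\mathbf{P}}=\mathbf{K}\mathbf{S}\mathbf{K}^\top\succeq\mathbf{0}.
\]
Since $\theta(\mathbf{X})-\theta(\mathbf{Y})=\mathbf{A}(\mathbf{X}-\mathbf{Y})\mathbf{A}^\top$, we get $q(k)=\Tr\big(\mathbf{A}^k\mathbf{Q}(\mathbf{A}^k)^\top\big)$. This gives the first claim with $\kappa=\Tr\mathbf{Q}$.

Take a complex unit vector $\mathbf{u}$ with $\mathbf{u}^{\mathsf H}\mathbf{A}=a\mathbf{u}^{\mathsf H}$ and $|a|=\rho(\mathbf{A})\ge1$. Then
\[
q(k)\ge\mathbf{u}^{\mathsf H}\mathbf{A}^k\mathbf{Q}(\mathbf{A}^k)^\top\mathbf{u}=\eta|a|^{2k},\qquad\eta\triangleq\mathbf{u}^{\mathsf H}\mathbf{Q}\mathbf{u}.
\]
Under (a), $\eta=0$ would give $\mathbf{u}^{\mathsf H}\mathbf{K}=\mathbf{0}$ and make $a$ an eigenvalue of $(\mathbf{I}-\mathbf{K}\mathbf{C})\mathbf{A}$, which is impossible. Under (b), controllability gives $\mathbf{u}^{\mathsf H}\mathbf{W}^{1/2}\ne\mathbf{0}$, so $\eta=(|a|^2-1)\mathbf{u}^{\mathsf H}\bar{\mathbf{P}}\mathbf{u}+\mathbf{u}^{\mathsf H}\mathbf{W}\mathbf{u}>0$.
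\end{proof}

\subsection{Transmission Scheduling Policy}
In every slot, a policy gives each frequency to at most one sensor and each sensor at most one frequency. The policies in~\cite{source} are deterministic and stationary, that is, functions of $s(t)$ and the current AoI vector. Our stabilizing policy is of this type. Our converse also applies to \emph{causal} policies, which may use the whole past and independent randomization.

\section{Stability Condition}\label{sec:key}
For each channel state $i$, fix a best frequency $v_i^\star$, and put
\[
d_i^\star\triangleq d_{i,v_i^\star}=\min_m d_{i,m},\qquad
\mathbf{V}^\star\triangleq\operatorname{diag}(d_1^\star,\dots,d_{\tilde M}^\star).
\]
Let $\rho_{\max}\triangleq\max_n\rho(\mathbf{A}_n)$ and $\lambda\triangleq\rho(\mathbf{V}^\star\tilde{\mathbf{M}})$.

\begin{theorem}[{cf.\ \cite[Theorem~1]{source}}]\label{thm:main}
Consider the system of Section~\ref{sec:sys} under Assumption~\ref{ass:csi}, with any initial channel distribution and any fixed initial AoI vector. A stabilizing policy exists if and only if
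\begin{equation}\label{eq:cond}
\rho_{\max}^2\lambda<1.
\end{equation}
More precisely, if~\eqref{eq:cond} fails, then every causal policy has $J=\infty$ a.s.\ and $\bar J=\infty$. If~\eqref{eq:cond} holds, then some deterministic stationary policy has $J$ a.s.\ bounded by a constant and $\bar J<\infty$.
\end{theorem}

We use two standard facts.
\begin{itemize}
\item \emph{Spectral radius}~\cite{hj}. The map $\mathbf{X}\mapsto\rho(\mathbf{X})$ is continuous. For any induced norm, $\|\mathbf{X}^k\|\ge\rho(\mathbf{X})^k$ and $\|\mathbf{X}^k\|^{1/k}\to\rho(\mathbf{X})$.
\item \emph{Ergodic theorem}~\cite{durrett}. Consider a stationary irreducible finite Markov chain indexed by $\mathbb{Z}$. If $Y(t)$ is a fixed integrable function of its path shifted by $t$, then $\frac1T\sum_{t=1}^TY(t)\to\E{Y(0)}$ a.s.
\end{itemize}

\subsection{Counting Good Slots}
Let $\bm\beta$ be the stationary distribution of $\tilde{\mathbf{M}}$. Its smallest entry $\beta_{\min}$ is positive by irreducibility. Until Section~\ref{sec:init}, we take $\{s(t)\}_{t\in\mathbb{Z}}$ to be stationary, with scheduling starting at time $0$.

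Let $\{U(t)\}_{t\in\mathbb{Z}}$ be i.i.d.\ uniform on $(0,1)$ and independent of the channel. We use these variables to generate the packet drops. Once slot $t$ has been scheduled, we may \emph{mark} one of its packets. If that packet is on frequency $m$, we deliver it exactly when $U(t)>d_{s(t),m}$. The other outcomes of the slot are then drawn from their conditional law given this outcome, using fresh randomness. The construction leaves the law of the system unchanged.

Call slot $t$ \emph{good} if $U(t)>d^\star_{s(t)}$. A marked packet can be delivered only in a good slot, and a marked packet on the best frequency is delivered in every good slot. Define
\[
G_k(t)\triangleq\text{number of good slots among }t-k,\dots,t-1.
\]
This count does not depend on the policy. The pairs $(s(t),\ind{t\text{ is good}})$ form a stationary Markov chain, irreducible on the pairs of positive probability. Hence the ergodic theorem applies to functions of the counts.

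\begin{lemma}\label{lem:gf}
For $\alpha\in[0,1]$, let $\mathbf{F}(\alpha)\triangleq\big(\mathbf{V}^\star+\alpha(\mathbf{I}-\mathbf{V}^\star)\big)\tilde{\mathbf{M}}$. Then, with $0^0=1$, for all $k\ge0$ and all $t$,
\[
\beta_{\min}\|\mathbf{F}(\alpha)^k\|_\infty\le\E{\alpha^{G_k(t)}}\le\|\mathbf{F}(\alpha)^k\|_\infty.
\]
\end{lemma}

\begin{proof}
Given the channel path, the slots are independent, and a slot in state $i$ contributes the factor $d_i^\star+\alpha(1-d_i^\star)$. Summing over paths gives
\[
\E{\alpha^{G_k(t)}}=\bm\beta^\top\mathbf{F}(\alpha)^k\mathbf{1},
\]
where $\mathbf{1}$ is the all-ones vector. This is the $\bm\beta$-weighted average of the row sums of the nonnegative matrix $\mathbf{F}(\alpha)^k$.
\end{proof}

\subsection{Proof of Necessity}
Suppose that $\rho_{\max}^2\lambda\ge1$. Since $\lambda\le\|\mathbf{F}(0)\|_\infty\le1$, some $n$ has $\rho(\mathbf{A}_n)=\rho_{\max}\ge1$. Take any causal policy, and mark the packet of sensor $n$ whenever it is scheduled. For $t\ge k$, the event $G_k(t)=0$ then forces $\phi_n(t)>k$. By Lemma~\ref{lem:gf} at $\alpha=0$, this event has probability at least $\beta_{\min}\lambda^k$.

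Fix a positive integer $L$. By~\eqref{eq:layer}, for $t\ge L$,
\[
c_n(\phi_n(t))\ge\sum_{k=0}^{L-1}q_n(k)\,\ind{G_k(t)=0}.
\]
The ergodic theorem and Lemma~\ref{lem:q} now give, a.s.,
\begin{align*}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tc_n(\phi_n(t))
&\ge\eta\beta_{\min}\sum_{k=0}^{L-1}(\rho_{\max}^2\lambda)^k\\
&\ge\eta\beta_{\min}L.
\end{align*}
As $L$ is arbitrary, these time averages tend to infinity a.s., and $J=\infty$.\hfill$\square$

\subsection{Proof of Sufficiency}
\subsubsection{Policy construction}
In each slot, take the sensor with the largest AoI, breaking ties by index. Send its packet on frequency $v^\star_{s(t)}$ and mark it. The other frequencies may be left idle or assigned by any deterministic stationary rule.

Let $b\triangleq\max_n\phi_n(0)$. We claim that for every $n$ and all $t,k\ge0$,
\begin{equation}\label{eq:count}
\phi_n(t)>b+k\quad\Longrightarrow\quad G_k(t)<N.
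\end{equation}
Indeed, suppose that $\phi_n(t)>b+k$. Then $k<t$, because $\phi_n(t)\le b+t$, and sensor $n$ has no delivery in the window $t-k,\dots,t-1$. Each good slot of the window therefore delivers the marked packet of another sensor. That sensor has a strictly smaller AoI than sensor $n$ for the rest of the window, so it is not marked again there. There are only $N-1$ other sensors, which proves~\eqref{eq:count}.

\subsubsection{Analysis of the average cost}
Suppose that~\eqref{eq:cond} holds. Since $\rho(\mathbf{F}(0))=\lambda$, continuity gives $\alpha\in(0,1)$ with $\rho_{\max}^2\,\rho(\mathbf{F}(\alpha))<1$. By~\eqref{eq:count}, $\ind{\phi_n(t)>b+k}\le\alpha^{G_k(t)-N}$. Inserting this into~\eqref{eq:layer} yields
\[
c_n(\phi_n(t))\le Y_n(t)\triangleq c_n(b)+\sum_{k\ge0}q_n(b+k)\,\alpha^{G_k(t)-N}.
\]
By Lemmas~\ref{lem:q} and~\ref{lem:gf},
\[
\E{Y_n(0)}\le c_n(b)+\frac{\kappa}{\alpha^{N}}\sum_{k\ge0}\|\mathbf{A}_n^{b+k}\|_2^2\,\|\mathbf{F}(\alpha)^k\|_\infty.
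\]
The $k$th root of the $k$th term tends to $\rho(\mathbf{A}_n)^2\rho(\mathbf{F}(\alpha))<1$, so the series converges. The ergodic theorem gives $J\le\sum_n\E{Y_n(0)}<\infty$ a.s.\hfill$\square$

\subsection{Initial States and Expected Cost}\label{sec:init}
Starting the channel in state $i$ amounts to conditioning on $s(0)=i$. This event has probability at least $\beta_{\min}>0$. The almost sure conclusions above therefore hold for every initial state, and hence for every initial distribution.

If~\eqref{eq:cond} fails, the time averages for one sensor tend to infinity a.s., so Fatou's lemma gives $\bar J=\infty$. If~\eqref{eq:cond} holds, our policy satisfies
\[
\E{c_n(\phi_n(t))\mid s(0)=i}\le\E{Y_n(0)}/\beta_{\min}
\]
for all $n$, $i$ and $t$, so $\bar J<\infty$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
With the other frequencies idle, our policy is the persistent serial policy of~\cite{source}, up to the order of the sensors. The proof shows why $N$ is absent from~\eqref{eq:cond}: sharing the channel costs only the constant factor $\alpha^{-N}$ in the bound for each sensor. The last display also shows that the expected error is bounded uniformly in time.
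\end{remark}

\section{Numerical Example}
Take $\rho_{\max}=1.5$ and one frequency with
\[
\tilde{\mathbf{M}}=\begin{bmatrix}0.9&0.1\\0.6&0.4\end{bmatrix},\qquad
\mathbf{V}^\star=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
The second state drops every packet, so a binomial estimate based on the worst state gives no decay. Here
\[
\mathbf{F}(\alpha)=\begin{bmatrix}0.9\alpha&0.1\alpha\\0.6&0.4\end{bmatrix},
\]
so $\lambda=0.4$ and $\rho_{\max}^2\lambda=0.9$. The choice $\alpha=0.1$ gives $\rho(\mathbf{F}(\alpha))=(0.49+\sqrt{0.1201})/2<0.42$. Hence $\rho_{\max}^2\,\rho(\mathbf{F}(\alpha))<0.95$, and this one value of $\alpha$ certifies stability for any number of sensors.

\section{Conclusions}
We have reproved the stability condition of~\cite{source} for a known current channel state. Under any policy, a window without good slots leaves a given sensor unserved. Under oldest-first scheduling, a window with $N$ good slots serves every sensor. The matrix $\mathbf{F}(\alpha)$ controls both events, and continuity of its spectral radius at $\alpha=0$ makes the two thresholds meet. The extension to delayed channel information in~\cite[Theorem~2]{source} is a separate result and is not treated here.

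\end{document}
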